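\documentclass[11pt,a4paper]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,fullpage}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\PA}{\operatorname{PA}}
\newcommand{\CH}{\operatorname{CH}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bG}{\mathbb{G}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\fMM}{f_{\operatorname{MM}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
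\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{setting}{Setting}

\title{Stable Prediction without a Stable Set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Methods based on invariance protect against the interventions that
  heterogeneous training data reveal. We ask what can be guaranteed
  when a new environment also intervenes on variables that were never
  perturbed, and the causal graph is known only up to Markov
  equivalence. We give an exact answer for acyclic linear Gaussian
  models without hidden variables. Let new environments change
  arbitrarily the previously seen targets, all predictors that are not
  children of the response, and up to $k$ further children. For almost
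  all parameters, some predictor has bounded risk over these
  environments and all candidate graphs if and only if any two
  candidates agree either on the parents of the response or on at
  least $2k$ of its previously unperturbed children. This can hold
  when the training data are homogeneous, no edge can be oriented and
  every linear predictor fails. Our predictor is a max--min of linear
  regressions. We also show that, for almost every covariance matrix,
  one predictor withstands interventions on any $k$ variables under
  every causal order that places at least $2k$ variables after the
  response, and that $2k$ is sharp. If in-degrees are bounded and all
  small sets of predictors are sufficiently uninformative, the
  worst-case risk is at most $1+o(1)$ times that of an oracle that
  knows the stable blanket of the new environment. Finally, we give a
  sufficient condition for nonparametric models with monotone
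  conditional medians.
\end{abstract}

\section{Introduction}

A regression fitted under one set of conditions can fail under
another, and causal models explain which predictors are to blame.
\citet{pfister2021} made this precise with the \emph{stable blanket}.
One discards the intervened children of the response $Y$ together with
their descendants, and takes the Markov blanket of $Y$ among the
remaining variables. The stable blanket improves on the causal parents
because it keeps children of $Y$. To know which children may be kept,
however, one needs to know which will be intervened on. Pfister et
al.\ learn this from heterogeneous data, and assume that every
instability is visible in the observed environments (their
Section~3.2).

This assumption limits the meaning of generalization. A new
environment may apply the old interventions more strongly, but it may
not intervene on another child of $Y$. A new drug, diet or hospital
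need not respect this restriction. Falling back on the causal parents
gives up the information in the children, and it is impossible when
the parents are not identifiable. In that case no set of predictors is
known to be stable. We show that prediction under arbitrarily strong
unseen interventions can still succeed, and we determine when it does
in generic linear Gaussian models.

\subsection{Max--min regression}

A \emph{scenario} consists of a causal graph that is compatible with
the training data and a set of possible intervention targets. The
usual approach looks for one regression that is stable in all
scenarios. We ask for less: for every two scenarios $s$ and $t$ there
should be a linear regression $f_{st}=f_{ts}$ that is stable in both.
We then predict with
\begin{equation}
  \label{eq:mm}
  \fMM(x)\coloneqq\max_{s}\min_{t}f_{st}(x).
\end{equation}
If $s^*$ is the true scenario, then
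\begin{equation}
  \label{eq:sandwich}
  \min_t f_{s^*t}(x)\leq\fMM(x)\leq\max_t f_{s^*t}(x),
\end{equation}
so the prediction lies between regressions that are all stable in the
true scenario. Stabilized regression \citep{pfister2021} also combines
many regressions, but it averages them with weights that are fixed
during training. In \eqref{eq:mm} the test point decides which
regression is used. No other data from the new environment are needed.

The main question is when the pairwise regressions exist. Two
scenarios may be based on different graphs, which disagree about what
the mechanisms of the system are. A change of one mechanism in the
first graph can be a change of many mechanisms in the second.

\subsection{Related work}

Invariance has been used to infer causal parents \citep{peters2016}
and to transfer predictions
\citep{rojas2018,magliacane2018,rothenhausler2021,christiansen2022}.
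For given intervention targets, \citet{subbaswamy2019} remove the
unstable factors from the joint distribution, \citet{liu2023} select
the subset with the best worst-case risk, and \citet{kuehne2026} give
conditions under which the stable blanket is worst-case optimal among
all predictors. \citet{xiang2026} treats stable blankets with hidden
variables and cycles. \citet{subbaswamy2020} work with an equivalence
class of graphs and look for a predictor that is stable in all of its
members. \citet{kostin2024} study linear predictors under bounded
shifts in unseen directions. Here both the graph and the targets are
uncertain and the shifts are unbounded. Our bound on the number of new
targets is a version of the sparse mechanism shift hypothesis
\citep{schoelkopf2021}.

Two of our ingredients are classical. First, $2k+1$ measurements can
outvote $k$ corrupted ones. This principle from coding theory
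underlies secure state estimation \citep{fawzi2014} and the majority
rule for invalid instruments \citep{kang2016}, and it explains our
factor $2$ when the graph is known. Second, estimating a linear
functional over a finite union of convex sets reduces to pairs of
sets, up to a logarithmic factor \citep{cai2004,juditsky2020}; see
also \citet{birge2006}. Proposition~\ref{prop:pairs} is a version of
this reduction. What is new, to our knowledge, is the solution of the
pairwise problem across different causal graphs. A result of similar
spirit is due to \citet{li2024}, who locate a single intervention
target from one observation although the causal order is not
identifiable.

\subsection{Contributions}

For acyclic linear Gaussian models without hidden variables, we give a
graphical condition that decides, for almost all parameters, whether
any predictor generalizes to $k$ unseen intervened children
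(Theorem~\ref{thm:main}). It counts the children on which two
candidate graphs agree. We then show that, for almost every covariance
matrix, interventions on $k$ variables can be withstood without any
conditional independence in the data, provided that the response has
at least $2k$ children (Theorem~\ref{thm:order}). For graphs of
bounded in-degree we prove an explicit comparison with the stable
blanket, which applies whenever small sets of predictors are
suboptimal (Theorem~\ref{thm:oracle}). Lastly, we obtain predictions
and prediction intervals in nonparametric models, under a monotonicity
assumption and a different graphical condition
(Theorem~\ref{thm:nonlinear}).

\subsection{Outline}

Section~\ref{sec:setting} defines the problem and reduces it to pairs
of scenarios. Section~\ref{sec:theory} contains the main results.
Estimation from data and nonlinear models are the subject of
Section~\ref{sec:method}. All proofs are collected in
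Appendix~\ref{sec:proofs}.

\section{Regression with unseen intervention targets}
\label{sec:setting}

\begin{setting}[linear causal model]
  \label{set:linear}
  Let $Z=(Z^0,\dots,Z^d)=(Y,X^1,\dots,X^d)$ be centered Gaussian with
  positive definite covariance matrix $\Sigma$. We call this the
  observational distribution and also write $Y$ for the index $0$. For
  a directed acyclic graph (DAG) $G$ on $\{0,\dots,d\}$, let
  \begin{equation*}
    \eps_j^G=Z^j-\sum_{l\in\PA_G(j)}B_{jl}Z^l
  \end{equation*}
  be the residual of the least squares regression of $Z^j$ on its
  parents, and let $\sigma_j^2$ be its variance. We assume that
  $\Sigma$ is Markov to every graph $G$ under consideration, that is,
  the residuals are uncorrelated. They are then the noise variables of
  a linear structural causal model with graph $G$.
\end{setting}

``Almost all $\Sigma$'' refers to Lebesgue measure on the edge
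coefficients and noise variances. Markov equivalent graphs give the
same null sets. As usual, $\Sigma$ is faithful if all of its
conditional independences are implied by the graph.

\begin{definition}[scenarios and their environments]
  A scenario is a pair $s=(G,J)$ of a DAG and a set $J$ of
  \emph{protected} vertices. The set $\cE(s)$ consists of all
  distributions obtained from the model with graph $G$ by keeping the
  assignments and noise variables of the vertices in $J$, and
  replacing each other assignment by an arbitrary measurable function
  of the parents and of independent noise. For a collection $\bS$ of
  scenarios, put
  \begin{equation*}
    \cR(f,\bS)\coloneqq\max_{s\in\bS}\sup_{P\in\cE(s)}\E_P(Y-f(X))^2
    \qquad\text{and}\qquad
    \cR^*(\bS)\coloneqq\inf_f\cR(f,\bS),
  \end{equation*}
  where the infimum is over all measurable $f:\R^d\to\R$.
\end{definition}

Let $T_0\subseteq\{1,\dots,d\}$ be the intervention targets seen
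during training. For homogeneous training data, $T_0=\varnothing$.

\begin{definition}[candidate graphs]
  Let $G^+$ be the DAG $G$ with an additional source node that points
  to all vertices in $T_0$. A \emph{candidate family} is a nonempty
  collection $\bG$ of DAGs for which the graphs $G^+$, $G\in\bG$, are
  Markov equivalent. The \emph{free children} in $G$ are
  $C(G)\coloneqq\CH_G(Y)\setminus T_0$. We define
  \begin{align*}
    \bS_k&\coloneqq\{(G,\{Y\}\cup(C(G)\setminus T))\mid G\in\bG,\
           T\subseteq C(G),\ \abs{T}\leq k\},\\
    \bS_k^Y&\coloneqq\{(G,C(G)\setminus T)\mid G\in\bG,\
             T\subseteq C(G),\ \abs{T}\leq k\}.
  \end{align*}
\end{definition}

Thus $\bS_k$ allows interventions on any set of predictors that
contains at most $k$ free children, and $\bS_k^Y$ also allows
interventions on $Y$. The case $k=0$ covers generalization to the
targets seen during training. The family $\bG$ may be a whole
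equivalence class or any part of it that background knowledge singles
out. All candidates produce the same observational distribution, and
the same distributions under mean shifts on $T_0$
(Lemma~\ref{lem:geometry}). A guarantee based on such data must
therefore hold for all of them.

\begin{example}[star]
  \label{ex:star}
  Let $X^j=Y+\eps_j$ for $j=1,\dots,d$, where $Y,\eps_1,\dots,\eps_d$
  are independent standard normal, and let $T_0=\varnothing$. The
  equivalence class consists of the graph in which all predictors are
  children of $Y$, and the graphs $G_j$ in which $X^j$ is the only
  parent, with coefficient $1/2$. No edge is oriented in the same way
  in all candidates.

  Take $d=3$ and $k=1$. Under $G_1$, shifts on $X^1$ and $X^2$ can
  give $X$ the mean $(2\tau,4\tau,\tau)$, and then $\E Y=\tau$. Under
  $G_2$, shifts on $X^2$ and $X^3$ can give $X$ the same distribution,
  and then $\E Y=2\tau$. Since $\tau$ is arbitrary,
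  $\cR^*(\bS_1)=\infty$. If $d\geq2k+3$, in contrast, the median of
  $X^1,\dots,X^d$ has bounded risk.
\end{example}

To treat general graphs, let $\cV$ be the space of linear forms in
$Z$, with the observational covariance as inner product. For $s=(G,J)$
put
\begin{equation*}
  N_s\coloneqq\spn\{\eps_j^G\mid j\in J\}\subseteq\cV.
\end{equation*}
The forms in $N_s$ have the same joint distribution in every
environment of $\cE(s)$.

\begin{definition}[pairwise stable regression]
  \label{def:pair}
  For scenarios $s$ and $t$, let $f_{st}$ be the linear function that
  minimizes $\var(Y-f(X))$ subject to $Y-f(X)\in N_s\cap N_t$, and let
  $R_{st}$ be the minimum. If no linear function satisfies the
  constraint, put $R_{st}\coloneqq\infty$.
\end{definition}

\begin{proposition}[pairs of scenarios suffice]
  \label{prop:pairs}
  Assume Setting~\ref{set:linear}. Let $\bS$ be a collection of
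  scenarios with $M$ distinct spaces $N_s$, and let
  $\bar R\coloneqq\max_{s,t\in\bS}R_{st}$. Then
  $\cR^*(\bS)\geq\bar R/8$, even if all interventions are mean shifts.
  If $\bar R<\infty$, then
  \begin{equation*}
    \cR(\fMM,\bS)\leq\min\{4\log(2M),\,d+1\}\,\bar R.
  \end{equation*}
\end{proposition}

In particular, $\fMM$ has bounded risk whenever any predictor does.

\section{Generalization without a stable set}
\label{sec:theory}

Our main result states how many unseen interventions a candidate
family can tolerate.

\begin{theorem}[exact condition for generalization]
  \label{thm:main}
  Assume Setting~\ref{set:linear}, let $\bG$ be a candidate family and
  let $k\geq1$.
  \begin{enumerate}[label=(\roman*)]
  \item Suppose that all $G,H\in\bG$ satisfy
    \begin{equation}
      \label{eq:condition}
      \PA_G(Y)=\PA_H(Y)\qquad\text{or}\qquad\abs{C(G)\cap C(H)}\geq2k.
    \end{equation}
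    Then $\cR(\fMM,\bS_k)<\infty$ for almost all $\Sigma$. If some
    pair violates \eqref{eq:condition}, then $\cR^*(\bS_k)=\infty$ for
    every faithful $\Sigma$.
  \item Suppose that $\abs{C(G)\cap C(H)}\geq2k+1$ for all
    $G,H\in\bG$, including $G=H$. Then $\cR(\fMM,\bS_k^Y)<\infty$ for
    almost all $\Sigma$. Otherwise $\cR^*(\bS_k^Y)=\infty$ for every
    $\Sigma$.
  \item If $\Sigma$ is faithful and two candidates give $Y$ different
    parents, then $\cR(f,\bS_k)=\infty$ for every affine $f$.
  \end{enumerate}
\end{theorem}

Part (iii) covers the regression on any subset of the predictors, any
average of such regressions, and linear anchor and instrumental
variable regression. When the parents are not identified and
\eqref{eq:condition} holds, generalization is thus generically
possible, but only with a nonlinear predictor.

The proof of sufficiency has two steps. The noise variables of $Y$ and
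its free children span a subspace of $\cV$ for each graph, and these
subspaces meet in dimension $\abs{C(G)\cap C(H)}+1$ for two graphs.
Hence a nonzero form survives $k$ interventions in each of them. This
form need not involve $Y$. We show that it does after an arbitrarily
small change of the parameters that preserves the directions of the
noise variables of both graphs.

\subsection{Reading the condition from the essential graph}

The essential graph of a Markov equivalence class directs those edges
on which all members agree and leaves the others undirected.

\begin{corollary}[two-clique formula]
  \label{cor:cliques}
  Assume Setting~\ref{set:linear}, let $k\geq1$, $T_0=\varnothing$,
  and let $\bG$ be a Markov equivalence class. In its essential graph,
  let $c_0$ be the number of directed edges out of $Y$ and $U$ the set
  of undirected neighbors of $Y$. Put
  \begin{equation*}
    \mu\coloneqq c_0+\abs{U}-\max\{\abs{Q\cup Q'}\mid
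    Q,Q'\subseteq U\text{ cliques, possibly empty}\}.
  \end{equation*}
  For almost all $\Sigma$, we have $\cR^*(\bS_k)<\infty$ if and only
  if $U=\varnothing$ or $2k\leq\mu$, and $\cR^*(\bS_k^Y)<\infty$ if
  and only if $2k<\mu$.
\end{corollary}

The number $\mu$ can be much larger than the number of identifiable
children. For a star with $d\geq2$ no child is identifiable, yet
$\mu=d-2$. It can also be much smaller than the number of children in
any one candidate. If the neighbors of $Y$ form two cliques of size
$m$ with no edges between them, and all edges are undirected, then $Y$
has at least $m$ children in every candidate. Here $\mu=0$, so every
predictor fails already for $k=1$.

\subsection{Models without conditional independences}

Almost every positive definite matrix is Markov only to complete DAGs,
and it is Markov to all of them. Observational data then say nothing
about the causal order. Theorem~\ref{thm:main} applies if $Y$ is known
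to have at least $d/2+k$ children. Far fewer children suffice if the
total number of interventions is bounded. Let $\bS_k^{\mathrm{ord}}$
consist of all scenarios $(G,J)$ in which $G$ is a complete DAG that
gives $Y$ at least $2k$ children, and $J$ omits at most $k$ vertices,
one of which may be $Y$.

\begin{theorem}[unknown causal order]
  \label{thm:order}
  Assume Setting~\ref{set:linear} and let $1\leq k\leq d/2$. For
  Lebesgue almost every positive definite $\Sigma$,
  \begin{equation*}
    \cR(\fMM,\bS_k^{\mathrm{ord}})<\infty.
  \end{equation*}
  Conversely, if $Y$ has fewer than $2k$ children, no predictor has
  bounded risk over all interventions on at most $k$ of the variables
  $Y,X^1,\dots,X^d$, even when the graph is known.
\end{theorem}

For complete graphs, ignorance of the causal order therefore costs
nothing in the number of interventions that can be tolerated. Two of
the orders in Theorem~\ref{thm:order} may give $Y$ disjoint sets of
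children, so the proof needs a further argument. It rotates the noise
variables of one order against those of the other.

\subsection{Comparison with the stable blanket}

The preceding theorems do not say how large the risk is. As a
benchmark we use
\begin{equation*}
  R_0\coloneqq\Big(\frac{1}{\sigma_Y^2}+\sum_{j\in C(G)}
  \frac{B_{jY}^2}{\sigma_j^2}\Big)^{-1},
\end{equation*}
which is the same for all $G\in\bG$ (Lemma~\ref{lem:geometry}). It is
the risk obtained by removing only the mechanisms in $T_0$, as in
\citet{subbaswamy2019}. For $T_0=\varnothing$ it equals
$\var(Y\mid X)$, the risk of the Markov blanket without any
intervention.

\begin{theorem}[oracle inequality]
  \label{thm:oracle}
  Assume Setting~\ref{set:linear}, and let $\bG$ be a candidate family
  in which every vertex has at most $q\geq1$ parents. Suppose that
  \begin{equation*}
    v\coloneqq\min\{\var(Y\mid X^D)\mid\abs{D}\leq2(k+1)q\}>R_0.
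  \end{equation*}
  Then, both for $\bS=\bS_k$ and for $\bS=\bS_k^Y$,
  \begin{equation*}
    R_0\leq\cR^*(\bS)\leq\cR(\fMM,\bS)\leq(1+\delta)^2R_0,
    \qquad
    \delta^2\coloneqq4(k+1)q\log(2d+2)\,\frac{R_0}{v-R_0}.
  \end{equation*}
  Moreover, for every $G\in\bG$ and every set of intervened predictors
  that contains $T_0$, the regression on the corresponding stable
  blanket has risk at least $R_0$ in every environment with these
  targets.
\end{theorem}

This result needs neither faithfulness nor generic parameters. The
quantity $v$ is the error of the best small regression under the
observational distribution. When $\delta$ is small, a single predictor
is nearly minimax and does essentially as well, in each environment,
as an oracle that is told the stable blanket of that environment. In
Example~\ref{ex:star} with $d\geq2k+3$, we have $q=1$, $R_0=1/(d+1)$
and $v=1/(2k+3)$, so $\delta\to0$ if $(k+1)^2\log d=o(d)$. The
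worst-case risk is then $(1+o(1))/d$, whereas the regression on the
true parents has risk at least $1/2$.

\section{Proposed method}
\label{sec:method}

\subsection{Estimation in linear models}

Given $n$ independent observational data points, we proceed as
follows.
\begin{enumerate}
\item Estimate the Markov equivalence class by a procedure that is
  consistent under faithfulness, such as that of
  \citet{chickering2002}.
\item Fit the linear model of one member by least squares, which gives
  an estimate of $\Sigma$.
\item Compute the regressions of Definition~\ref{def:pair} from this
  estimate and combine them by \eqref{eq:mm}. Call the result
  $\hat f$.
\end{enumerate}

\begin{corollary}[plug-in estimator]
  \label{cor:plugin}
  In the situation of Corollary~\ref{cor:cliques}, suppose that the
  condition for $\bS_k$ or for $\bS_k^Y$ holds, and use that
  collection. For almost all $\Sigma$,
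  \begin{equation*}
    \sup_{x\neq0}\frac{\abs{\hat f(x)-\fMM(x)}}{\norm{x}_2}
    =O_{\P}(n^{-1/2}).
  \end{equation*}
\end{corollary}

The estimation error grows with the size of the test point, as it does
for least squares on a known stable blanket.

\subsection{Nonlinear models}

Without linearity we can still combine regressions of which only a
majority is stable. We regress possible children on $Y$ and on their
other neighbors, and solve for $Y$.

\begin{setting}[nonparametric causal model]
  \label{set:nonlinear}
  Let $Z$ have a strictly positive Lebesgue density that factorizes
  according to a DAG with known essential graph. In that graph, let
  $A$ be the set of vertices $i$ with $Y\to i$ or $Y-i$, and let
  $L\subseteq A$ consist of $m$ vertices, no two of which are joined
  by an undirected edge. For $i\in L$, let $D_i$ consist of the
  directed parents of $i$ and its undirected neighbors in
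  $A\cup\{Y\}$, so that $Y\in D_i$. Assume that the conditional median
  of $X^i$ given $Z^{D_i}$ is a strictly monotone function of $Y$ onto
  $\R$, for every value of the other variables in $D_i$. Let
  $\hat Y_i$ be the value of $Y$ at which this median equals $X^i$.
\end{setting}

Each $\hat Y_i$ is a function of $X$. We write
$\hat Y_{(1)}\leq\dots\leq\hat Y_{(m)}$ for the ordered values.

\begin{theorem}[nonparametric prediction]
  \label{thm:nonlinear}
  Assume Setting~\ref{set:nonlinear} and $m'\coloneqq m-k-1\geq1$. Let
  $G$ be any graph in the equivalence class. Let $P$ be obtained by
  replacing conditional densities in the factorization along $G$ by
  arbitrary conditional densities given the same parents, at any set
  of vertices that contains at most $k$ children of $Y$. Then, for
  $1\leq r\leq(m+1)/2$,
  \begin{equation*}
    P\big(\hat Y_{(r)}\leq Y\leq\hat Y_{(m+1-r)}\big)\geq
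    1-2\,\P\big(\operatorname{Bin}(m',\tfrac12)<r\big).
  \end{equation*}
  Suppose in addition that, for some $t,\psi>0$ and all $i\in L$, the
  events $\{\hat Y_i>Y+t\}$ and $\{\hat Y_i<Y-t\}$ each have
  observational conditional probability at most $\frac12-\psi$ given
  $Z^{D_i}$, almost surely. Then
  \begin{equation*}
    P\big(\abs{\hat Y_{(\lceil m/2\rceil)}-Y}>t\big)\leq
    2\exp\Big(-\frac{2}{m'}\Big(m'\psi-\frac{k+1}{2}\Big)_+^2\Big).
  \end{equation*}
\end{theorem}

If one can take $\psi$ proportional to $t$ for small $t$, uniformly in
$m$, and if $k=o(m)$, the error is of order $m^{-1/2}+k/m$ in
probability, uniformly over these environments.

\section{Discussion}

In generic linear Gaussian models, generalization to new intervention
targets requires neither an identifiable stable set nor heterogeneous
training data. It requires that any two causal explanations agree on
the parents of the response or on sufficiently many of its children.
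Children are the predictors that an intervention can make unstable,
but they also provide the redundancy that allows such an intervention
to be corrected.

Our results have several limitations. They exclude hidden variables
and cycles, and the bound $k$ must be supplied. The finite risks in
Theorems~\ref{thm:main} and~\ref{thm:order} are within a factor
$8(d+1)$ of the minimax risk, but we give no bound that is uniform in
$\Sigma$. The number of regressions in \eqref{eq:mm} can be
exponential in $d$. Theorem~\ref{thm:nonlinear} is a population result
and gives only a sufficient condition. Finally, if the total number of
interventions is at most $k$, condition \eqref{eq:condition} remains
sufficient, but we do not know the exact threshold for general graphs.

\appendix
\section{Proofs}
\label{sec:proofs}

Let $u\coloneqq\sum_l(\Sigma^{-1})_{0l}Z^l\in\cV$. Then $\ip{u}{Y}=1$
and $\ip{u}{X^j}=0$ for all $j$, so $\ip{z}{u}$ is the coefficient of
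$Y$ in the form $z$. Write $\Pi_{st}$ for the orthogonal projection
onto $N_s\cap N_t$. By the Cauchy--Schwarz inequality,
\begin{equation}
  \label{eq:Rst}
  R_{st}=\norm{\Pi_{st}u}^{-2},\qquad\text{and}\qquad
  z_{st}\coloneqq Y-f_{st}(X)=R_{st}\,\Pi_{st}u\quad
  \text{if }R_{st}<\infty.
\end{equation}

The coefficients of all residuals are rational functions of the
parameters. For fixed $s$ and $t$, the set of parameters with
$R_{st}=\infty$ is therefore semialgebraic. A semialgebraic set with
empty interior is contained in a proper algebraic subset
\citep{bochnak1998}. To prove that $R_{st}<\infty$ for almost all
$\Sigma$, it thus suffices to prove this on a dense set. We do so by
replacing $Z$ with a nearby basis $\tilde Z$ of the Euclidean space
$\cV$ and taking its Gram matrix as the new covariance matrix.

\begin{proof}[Proof of Proposition~\ref{prop:pairs}]
  For $a\in\cV$, let $P_a$ be the Gaussian distribution with
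  covariance $\Sigma$ under which each $z\in\cV$ has mean $\ip{z}{a}$.
  It arises from the model with graph $G$ by adding $\ip{\eps_j^G}{a}$
  to the $j$th assignment. Hence $P_a\in\cE(s)$ whenever $a\perp N_s$.
  Also, $P_{a+\tau u}$ is $P_a$ translated by $\tau$ in the coordinate
  $Y$.

  Fix $s,t$ and a finite $\tau>0$ with $\tau^2\leq R_{st}$. Since
  $u-\Pi_{st}u\in N_s^\perp+N_t^\perp$, we can write
  $\tau(u-\Pi_{st}u)=a-a'$ with $a\perp N_s$ and $a'\perp N_t$. Put
  $b\coloneqq a'-\tau\Pi_{st}u$, so that $a=b+\tau u$. By Pinsker's
  inequality, the total variation distance between $P_b$ and $P_{a'}$
  is at most $\tau\norm{\Pi_{st}u}/2\leq1/2$. For any $f$, the error
  $w=Y-f(X)$ satisfies $(w+\tau)^2+w^2\geq\tau^2/2$. Therefore
  \begin{equation*}
    \E_{P_a}w^2+\E_{P_{a'}}w^2=\E_{P_b}(w+\tau)^2+\E_{P_{a'}}w^2
    \geq\tau^2/4,
  \end{equation*}
  which proves the lower bound.

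  Now let $\bar R<\infty$ and $P\in\cE(s)$. By \eqref{eq:sandwich},
  $\abs{Y-\fMM(X)}\leq\max_t\abs{z_{st}}$. All $z_{st}$ belong to
  $N_s$, so
  \begin{equation}
    \label{eq:maxbound}
    \E_P(Y-\fMM(X))^2\leq\E\max_t z_{st}^2,
  \end{equation}
  where the right-hand side refers to the observational distribution.
  Expanding in an orthonormal basis of $\cV$ and applying the
  Cauchy--Schwarz inequality bounds it by $(d+1)\bar R$. Moreover, if
  $g_1,\dots,g_M$ are centered Gaussian variables with variances at
  most $\gamma$, then $\E\exp(g_i^2/(4\gamma))\leq\sqrt2$, and
  Jensen's inequality gives
  \begin{equation}
    \label{eq:gaussmax}
    \E\max_i g_i^2\leq4\gamma\log(2M).
  \end{equation}
  For fixed $s$ there are at most $M$ distinct forms $z_{st}$, which
  yields the other bound.
\end{proof}

For $G\in\bG$, put $S_G\coloneqq\spn\{\eps_j^G\mid j\in\{Y\}\cup C(G)\}$.

\begin{lemma}[noise spaces of two candidates]
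  \label{lem:geometry}
  Let $G,H\in\bG$.
  \begin{enumerate}[label=(\alph*)]
  \item $\dim(S_G\cap S_H)=\abs{C(G)\cap C(H)}+1$. If
    $\PA_G(Y)=\PA_H(Y)$, then $S_G=S_H$.
  \item If $z\in\cV$ is orthogonal to $X^j$ for all
    $j\in\PA_G(Y)\cup\PA_H(Y)$, then its projections onto $S_G$ and
    $S_H$ coincide. In particular, the projection $\bar u$ of $u$ onto
    $S_G$ does not depend on $G$, and $\norm{\bar u}^2=1/R_0$.
  \item The space $\spn\{\eps_j^G\mid j\in T_0\}$ does not depend on
    $G$. Hence neither does the set of distributions generated by mean
    shifts on $T_0$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  An edge $i\to j$ is covered if $\PA(j)=\PA(i)\cup\{i\}$. By
  \citet[Theorem~2]{chickering1995}, one can pass between two Markov
  equivalent DAGs by a sequence of reversals of covered edges, through
  equivalent DAGs, such that each edge on which the two differ is
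  reversed once and no other edge is reversed. Apply this to $G^+$ and
  $H^+$. Edges out of the added source are never reversed, and a
  reversed edge has both or neither of its endpoints in $T_0$.

  Consider one reversal of $i\to j$, with $Q$ the parents of $i$ in
  $\{0,\dots,d\}$. Only the residuals of $i$ and $j$ change. Their
  span does not, since it is the orthogonal complement of $\spn Z^Q$
  in $\spn Z^{Q\cup\{i,j\}}$. This proves (c). If $Y\notin\{i,j\}$,
  then both or neither of $i$ and $j$ are free children, and $S$ is
  unchanged. Otherwise the step leads, in one direction or the other,
  between a graph $K$ with an edge $Y\to l$ and a graph $K'$ with the
  edge $l\to Y$. Here $l\notin T_0$, and
  \begin{equation}
    \label{eq:step}
    S_K=S_{K'}\oplus\spn\{\eps_l^{K'}\}
  \end{equation}
  is an orthogonal sum. The form $\eps_l^{K'}$ involves only variables
  in $\PA_{K'}(Y)$, and this set is contained in
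  $\PA_G(Y)\cup\PA_H(Y)$. So the projection of $z$ in (b) is the same
  at every step. Expanding $\bar u$ in the orthogonal basis of $S_G$
  gives $\norm{\bar u}^2=1/R_0$. If the parents of $Y$ in $G$ and $H$
  agree, no step involves $Y$, and $S_G=S_H$.

  Let $W\coloneqq C(G)\setminus C(H)$. By \eqref{eq:step}, exactly
  $\abs{W}$ steps replace $S$ by a hyperplane of itself, and all other
  steps keep or enlarge it. Hence
  $\dim(S_G\cap S_H)\geq\dim S_G-\abs{W}$. Conversely,
  $W\subseteq\PA_H(Y)$, so $S_H$ is orthogonal to $X^l$ for all
  $l\in W$. These are $\abs{W}$ independent conditions on $S_G$,
  because the matrix $(\ip{\eps_j^G}{X^l})_{j,l\in W}$ is triangular
  with positive diagonal in a causal order of $G$. Thus equality
  holds, and (a) follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
  Let $s$ and $t$ be scenarios with graphs $G$ and $H$ and with
  unprotected free children $T$ and $T'$. Put
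  $c\coloneqq\abs{C(G)\cap C(H)}$ and $\cZ\coloneqq S_G\cap S_H$, so
  that $\dim\cZ=c+1$. The projection of $Y$ onto $S_G$ is $\eps_Y^G$.
  A form in $S_G$ is therefore orthogonal to $\eps_Y^G$ if and only if
  it is orthogonal to $Y$, and the same holds for $H$. Since
  $\bar u\in\cZ$ and $\ip{\bar u}{Y}=\ip{u}{\eps_Y^G}=1$, the space
  $\cZ^-\coloneqq\{z\in\cZ\mid z\perp Y\}$ has dimension $c$. The
  space $N_s\cap N_t$ consists of the elements of $\cZ$ in case (i),
  and of $\cZ^-$ in case (ii), that are orthogonal to the at most $2k$
  forms
  \begin{equation}
    \label{eq:forms}
    \eps_j^G\ \ (j\in T)\qquad\text{and}\qquad\eps_j^H\ \ (j\in T').
  \end{equation}

  \emph{Sufficiency.} In case (i) with $\PA_G(Y)=\PA_H(Y)$, we have
  $\eps_Y^G\in N_s\cap N_t$, so $R_{st}<\infty$. In all other cases
  the hypothesis and the dimension count give $N_s\cap N_t\neq\{0\}$
  for every $\Sigma$. Suppose that $R_{st}=\infty$ at some $\Sigma$,
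  and pick $0\neq z\in N_s\cap N_t$. For small $\tau\neq0$ define a
  new basis by
  \begin{equation*}
    \tilde Z^l\coloneqq Z^l-\tau\ip{z}{Z^l}\,Y,\qquad l=0,\dots,d.
  \end{equation*}
  Every $w=\sum_lw_lZ^l$ then satisfies
  \begin{equation}
    \label{eq:newbasis}
    w=\sum_lw_l\tilde Z^l+\tau'\ip{z}{w}\,\tilde Z^0,\qquad
    \tau'\coloneqq\frac{\tau}{1-\tau\ip{z}{Y}}.
  \end{equation}
  Since $z\in S_G$, we have $\ip{z}{\eps_j^G}=0$ unless $j$ is $Y$ or
  a child of $Y$. By \eqref{eq:newbasis}, each $\eps_j^G$ is thus a
  combination of $\tilde Z^j$ and $\tilde Z^{\PA_G(j)}$, with a
  nonzero coefficient on $\tilde Z^j$. By induction along a causal
  order, $\tilde Z^l$ lies in the span of the $\eps_j^G$ with $j$
  equal to $l$ or an ancestor of $l$. Hence $\eps_j^G$ is orthogonal
  to $\tilde Z^{\PA_G(j)}$, and it is a nonzero multiple of the $j$th
  residual of $\tilde Z$. These residuals are orthogonal, so the Gram
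  matrix $\tilde\Sigma$ of $\tilde Z$ is Markov to $G$. The same
  argument applies to $H$ because $z\in S_H$. The subspaces $N_s$ and
  $N_t$ are therefore unchanged. By \eqref{eq:newbasis}, the
  coefficient of $\tilde Z^0$ in $z$ is $\tau'\norm{z}^2\neq0$, so
  $R_{st}<\infty$ at $\tilde\Sigma$. Since $\tilde\Sigma\to\Sigma$ as
  $\tau\to0$, we have $R_{st}<\infty$ on a dense set, and hence almost
  everywhere. There are finitely many pairs $s,t$, so
  Proposition~\ref{prop:pairs} applies.

  \emph{Necessity.} By Proposition~\ref{prop:pairs}, it suffices to
  choose $T$ and $T'$ with $N_s\cap N_t=\{0\}$. Equivalently, the
  projections of the forms \eqref{eq:forms} should span $\cZ$ in case
  (i) and $\cZ^-$ in case (ii).

  In case (i), let $G$ and $H$ violate \eqref{eq:condition}, so that
  $c+1\leq2k$. Let $F$ be the family of projections onto $\cZ$ of the
  $\eps_j^G$ with $j\in C(G)$, and define $F'$ from $H$ in the same
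  way. An element of $\cZ$ orthogonal to $F$ is a multiple of
  $\eps_Y^G$, and one orthogonal to $F'$ is a multiple of $\eps_Y^H$.
  By faithfulness these two residuals involve different variables, so
  they are not proportional. Hence $F$ and $F'$ both have rank at
  least $c$, and together they span $\cZ$. Choose
  $\min\{k,\operatorname{rank}F'\}$ independent vectors from $F'$,
  including one outside $\spn F$ if $\spn F\neq\cZ$. They can be
  completed to a basis of $\cZ$ by at most $\max\{c+1-k,1\}\leq k$
  vectors from $F$.

  In case (ii), let $c\leq2k$. The space $\cZ^-$ is contained in
  $\spn\{\eps_j^G\mid j\in C(G)\}$, so the projections of these forms
  span it. The same holds for $H$. Choose $\min\{k,c\}$ independent
  vectors from one family and complete them to a basis with at most
  $k$ vectors from the other.

  \emph{Part (iii).} Let $f$ be affine with $\cR(f,\bS_k)<\infty$, and
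  let $z$ be the linear part of $Y-f(X)$. The distributions $P_a$ with
  $a\perp N_s$ show that $z\in N_s$ for every $s\in\bS_k$. For fixed
  $G$ these spaces intersect in $\spn\{\eps_Y^G\}$. So $z=\eps_Y^G$
  for all $G\in\bG$, and by faithfulness all candidates give $Y$ the
  same parents.
\end{proof}

We use the following facts about essential graphs
\citep{andersson1997}. The connected components of the undirected
part, called chain components, can be ordered so that all directed
edges point to a later component. All vertices of a component have the
same directed parents. In every member of the class, a vertex and its
parents within its own component form a clique of the undirected part.

\begin{proof}[Proof of Corollary~\ref{cor:cliques}]
  By \citet[Lemma~3.1]{maathuis2009}, a set $Q\subseteq U$ equals
  $\PA_G(Y)\cap U$ for some $G\in\bG$ if and only if directing the
  edges from $Q$ into $Y$ creates no new v-structure at $Y$. The
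  directed parents of $Y$ are adjacent to all of $U$, so this means
  that $Q$ is a clique. Graphs corresponding to $Q$ and $Q'$ have
  $c_0+\abs{U}-\abs{Q\cup Q'}$ children of $Y$ in common. If
  $U\neq\varnothing$, the minimum $\mu$ is attained with $Q\neq Q'$,
  because $Q'=\varnothing$ is allowed. Now apply
  Theorem~\ref{thm:main} and recall that almost all $\Sigma$ are
  faithful.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:order}]
  For the converse, split $\{Y\}\cup\CH_G(Y)$ into two sets of size at
  most $k$ and use them as the targets of two scenarios with graph
  $G$. No residual that is protected in both involves $Y$. So
  $R_{st}=\infty$, and Proposition~\ref{prop:pairs} applies.

  For the main claim, fix $s,t\in\bS_k^{\mathrm{ord}}$ with causal
  orders $<_s$ and $<_t$, and fix any $\Sigma$. Put
  $F^s_l\coloneqq\spn\{Z^h\mid h\leq_s l\}$ and define $F^t_l$
  likewise. The chain of subspaces $(F^s_l)_l$ determines the
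  residuals up to scale, and hence determines $N_s$. The space
  $N_s\cap N_t$ has codimension at most $2k$ in $\cV$. In either
  order, the span of the variables before $Y$ has codimension at least
  $2k+1$. We can therefore pick $z\in N_s\cap N_t$ outside both of
  these spans. Let $U$ be its support, the set of indices at which it
  has a nonzero coefficient $z_l$. In each order, $U$ contains $Y$ or
  a vertex after $Y$.

  We claim that if $Y\notin U$, there are bases $\tilde Z$ arbitrarily
  close to $Z$ for which $z$ still belongs to $N_s\cap N_t$ and has a
  support that strictly contains $U$. After at most $d$ repetitions
  the support contains $Y$. Thus $R_{st}<\infty$ on a dense set, which
  proves the theorem. To prove the claim, write $i\prec j$ if $i$
  precedes $j$ in both orders.

  \emph{Case 1: $i\prec j$ for some $i\notin U$ and $j\in U$.} Replace
  $Z^j$ by $Z^j-\tau Z^i$. Both chains are unchanged, and $z$ acquires
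  the coefficient $\tau z_j\neq0$ at $i$.

  \emph{Case 2: there is no such pair.} Let $a$ and $b$ be the last
  elements of $U$ in the orders $<_s$ and $<_t$, respectively. The set
  $\{l\notin U\mid l<_s a,\ l<_t b\}$ contains $Y$. Let $i$ be its
  first element in the order $<_s$, and put $U^+\coloneqq U\cup\{i\}$.
  We have $a\neq b$, since otherwise $i\prec a$. Moreover,
  \begin{equation}
    \label{eq:precede}
    \text{for }l\notin U\text{ and }h\in U^+\setminus\{l\},\qquad
    h<_s l\quad\text{or}\quad h<_t l.
  \end{equation}
  For $h\in U$ this is the assumption of Case~2. For $h=i$ it holds
  because $l\prec i$ would contradict the choice of $i$.

  Let $V^+\coloneqq\spn Z^{U^+}$ and
  $V_0\coloneqq\spn Z^{U\setminus\{a,b\}}$, and let $E$ be the
  orthogonal complement of $V_0$ in $V^+$. It has dimension three. Let
  $e_a$, $e_b$ and $p$ be the projections of $Z^a$, $Z^b$ and $z$ onto
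  $E$. Then $e_a$ and $e_b$ are independent, and $p=z_ae_a+z_be_b$
  with $z_az_b\neq0$. Let $O$ be the orthogonal map of $\cV$ that
  rotates $E$ about the axis $p$ by a small nonzero angle and is the
  identity on $E^\perp$. It fixes $z$ and every element of $V_0$, and
  $OV^+=V^+$.

  We construct vectors $\tilde Z^l\in F_l^s\cap OF_l^t$ that tend to
  $Z^l$ as the angle tends to zero. Put $\tilde Z^a\coloneqq OZ^a$ and
  $\tilde Z^l\coloneqq Z^l$ for $l\in U\setminus\{a\}$. These choices
  are valid because $V^+\subseteq F_a^s$, $V^+=OV^+\subseteq OF_b^t$,
  and $O$ fixes $V_0$. For $l\notin U$, let
  $H\coloneqq\{h\in U^+\mid h\leq_s l\}$ and
  $H'\coloneqq U^+\setminus H$. By \eqref{eq:precede}, every $h\in H'$
  satisfies $h<_t l$. For a small angle, the vectors $Z^h$ ($h\in H$)
  and $OZ^h$ ($h\in H'$) form a basis of $V^+$. Since
  $OZ^l-Z^l\in E\subseteq V^+$, we can write
  \begin{equation*}
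    OZ^l-Z^l=\sum_{h\in H}\alpha_hZ^h+\sum_{h\in H'}\alpha_hOZ^h
  \end{equation*}
  with coefficients that tend to zero. Then
  \begin{equation*}
    \tilde Z^l\coloneqq Z^l+\sum_{h\in H}\alpha_hZ^h
    =O\Big(Z^l-\sum_{h\in H'}\alpha_hZ^h\Big)\in F_l^s\cap OF_l^t.
  \end{equation*}

  For a small angle $\tilde Z$ is a basis, and by comparing dimensions
  its two chains are $(F_l^s)_l$ and $(OF_l^t)_l$. The spaces $N_s$
  and $N_t$ thus become $N_s$ and $ON_t$, and both contain $z=Oz$. By
  continuity, the new support of $z$ contains $U$. If it were equal to
  $U$, then $p\in\spn\{Oe_a,e_b\}$. As $p$ is not a multiple of $e_b$,
  this would give $Oe_a\in\spn\{p,e_b\}=\spn\{e_a,e_b\}$. But this
  plane contains the axis of the rotation, and $e_a$ is not on the
  axis, so the rotation moves $e_a$ out of the plane. The support is
  therefore strictly larger, and the claim follows.
\end{proof}

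\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
  For the lower bound, fix $G$ and replace every variable outside
  $\{Y\}\cup C(G)$ by an independent standard normal variable. In this
  environment $\var(Y\mid X)=R_0$, so no predictor has smaller risk.

  For the upper bound, let $s,t,G,H,T,T'$ be as in the proof of
  Theorem~\ref{thm:main}. Let $D$ consist of the predictors among
  $\PA_G(Y)$, $\PA_H(Y)$, $T$, $T'$, the parents of $T$ in $G$ and the
  parents of $T'$ in $H$. Since $Y$ is one of the parents of each
  target, $\abs{D}\leq2(k+1)q$. Let $w$ be the projection of $u$ onto
  $\spn\{Y,X^D\}$. It is the residual of $Y$ given $X^D$ divided by
  $\var(Y\mid X^D)$, so $\norm{w}^2\leq1/v$. The form $u-w$ is
  orthogonal to $Y$ and $X^D$. By Lemma~\ref{lem:geometry}(b), it has
  the same projection $z$ onto $S_G$ and onto $S_H$. It is also
  orthogonal to $\eps_Y^G$, to $\eps_Y^H$ and to the forms
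  \eqref{eq:forms}, so $z\in N_s\cap N_t$. Furthermore
  $\norm{\bar u-z}\leq\norm{w}$ and $\Pi_{st}u=\Pi_{st}\bar u$. By
  \eqref{eq:Rst},
  \begin{equation*}
    \frac{1}{R_{st}}=\norm{\bar u}^2-\norm{\bar u-\Pi_{st}\bar u}^2
    \geq\frac{1}{R_0}-\frac1v>0.
  \end{equation*}
  Put $z_0\coloneqq R_0\bar u$. Then $\norm{z_0}^2=R_0$, and
  $\ip{z_{st}}{z_0}=R_0\ip{z_{st}}{u}=R_0$ because $z_{st}\in S_G$.
  Hence
  \begin{equation*}
    \norm{z_{st}-z_0}^2=R_{st}-R_0\leq\frac{R_0^2}{v-R_0}.
  \end{equation*}
  Combining \eqref{eq:maxbound}, Minkowski's inequality and
  \eqref{eq:gaussmax} gives
  \begin{equation*}
    \cR(\fMM,\bS)^{1/2}\leq R_0^{1/2}
    +\Big(4\log(2M)\frac{R_0^2}{v-R_0}\Big)^{1/2}.
  \end{equation*}
  By Lemma~\ref{lem:geometry}(a), the space $N_s$ is determined by
  $\PA_G(Y)$ and by the at most $k$ pairs $(j,\PA_G(j))$, $j\in T$.
  Each of these is specified by a list of at most $q$ predictors. So
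  $M\leq(d+1)^{(k+1)q}$ and $\log(2M)\leq(k+1)q\log(2d+2)$, which
  gives the stated bound.

  Finally, fix $G$ and a set of intervened predictors that contains
  $T_0$. Delete the intervened children of $Y$ and their descendants.
  The remaining vertices include all of their own ancestors, so their
  variables have the same span as their residuals. The residual $z$ of
  the regression on the stable blanket is proportional to the
  projection of $u$ onto this span. It is therefore a combination of
  $\eps_Y^G$ and the residuals of the remaining children. None of
  these is intervened on, so $z\in S_G$ and the risk equals
  $\norm{z}^2$ in every environment with the given targets. Since
  $1=\ip{z}{\bar u}\leq\norm{z}\norm{\bar u}$, this risk is at least
  $R_0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:plugin}]
  For almost all $\Sigma$, the estimated class is correct with
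  probability tending to one, and the least squares parameters have
  error $O_{\P}(n^{-1/2})$. The coefficient vectors of the finitely
  many $f_{st}$ are semialgebraic functions of the parameters, defined
  outside a proper algebraic subset. They are thus continuously
  differentiable on an open set of full measure \citep{bochnak1998},
  and there their estimates have error $O_{\P}(n^{-1/2})$. It remains
  to note that $\abs{\hat f(x)-\fMM(x)}\leq
  \max_{s,t}\abs{\hat f_{st}(x)-f_{st}(x)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nonlinear}]
  Let $T$ be the set of intervened children of $Y$ in $G$. For each
  $j\in T\cup\{Y\}$, take the clique formed by $j$ and its parents
  within its chain component, and let $W$ be the union of these
  cliques. Each of them contains at most one element of $L$, so we can
  choose $L'\subseteq L\setminus W$ with $\abs{L'}=m'$. All elements
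  of $L'$ are children of $Y$ in $G$.

  Order the chain components as described above. For a component
  $\Gamma$ that meets $A\cup\{Y\}$, put
  $K\coloneqq\Gamma\cap(A\cup\{Y\})$. We claim that, under $P$, the
  conditional density of $Z^K$ given the earlier components is
  \begin{equation}
    \label{eq:factor}
    h(z)\prod_{j\in(K\cap\CH_G(Y))\setminus T}p(z^j\mid z^{\PA_G(j)}),
  \end{equation}
  where $p$ denotes observational densities and $h$ depends on $z^K$
  only through $z^{K\cap W}$. If $Y\notin\Gamma$, then $Y$ is a parent
  of all of $\Gamma$, so $K=\Gamma$, and $h$ is the product of the
  intervened factors. If $Y\in\Gamma$, the parents within $\Gamma$ of
  $Y$ and of its children all lie in $K$, by the clique property.
  Integrating out the descendants of $Y$ in $\Gamma\setminus K$
  therefore just removes their factors. The factors of the
  non-descendants of $Y$ in $\Gamma$ integrate, over
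  $\Gamma\setminus K$, to a function of the parents of $Y$ and the
  earlier components. We collect this function, the factor of $Y$ and
  the factors of $T\cap K$ in $h$. This proves \eqref{eq:factor}.

  The variables in $L'\cap K$ do not appear in $h$, and each other
  factor in \eqref{eq:factor} contains at most one of them. They are
  thus conditionally independent given the rest of $K$ and the earlier
  components. The conditional density of $X^i$, $i\in L'\cap K$, is
  proportional to the product of the observational factors of $i$ and
  of its children in $K$. By the clique property, this product
  involves only $z^i$ and $z^{D_i}$. The same computation applies to
  the observational distribution, so it is the observational
  conditional density of $X^i$ given $Z^{D_i}$. Null sets play no role
  here, since the observational density is positive and $P$ has a
  density.

  Now reveal the variables component by component. Within a component,
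  reveal first $K\setminus L'$, then the elements of $L'\cap K$ one at
  a time, and then the rest. When $X^i$ with $i\in L'$ is revealed,
  $Z^{D_i}$ is already known, and the distribution of $X^i$ given the
  past is its observational distribution given $Z^{D_i}$. By
  monotonicity, $\hat Y_i<Y$ holds exactly when $X^i$ lies on a
  specified side of its conditional median. The signs of $\hat Y_i-Y$,
  $i\in L'$, are therefore independent and uniform on $\{-1,1\}$. If
  $Y<\hat Y_{(r)}$, fewer than $r$ of them are negative. If
  $Y>\hat Y_{(m+1-r)}$, fewer than $r$ of them are positive. This
  proves the first inequality.

  If $\hat Y_{(\lceil m/2\rceil)}>Y+t$, then at least
  $m/2-(k+1)=m'/2-(k+1)/2$ of the events $\{\hat Y_i>Y+t\}$,
  $i\in L'$, occur. Each has conditional probability at most
  $\frac12-\psi$ given the past. The Azuma--Hoeffding inequality
  bounds the probability of this by
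  $\exp(-2(m'\psi-(k+1)/2)_+^2/m')$. The lower tail is treated in the
  same way.
\end{proof}

\end{document}
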